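\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}

\title{The optimal dependence on the noise in quantitative uniqueness estimates for stochastic heat equations on $\R^N$, $N\ge3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Yang, Zeng and Zhang proved interpolation and observability inequalities for $\dd\varphi-\Delta\varphi\,\dd t=a\varphi\,\dd t+b\varphi\,\dd W$ on $\R^N$ whose constants contain the factor $\exp(C\|b\|_{W^{1,\infty}}^2)$. We determine how far this factor can be reduced. For real bounded adapted coefficients, equidistributed observation sets and $0\le\alpha\le1$, it can be replaced by $\exp(C[b]_\alpha^{4/(3+2\alpha)})$, where $[b]_\alpha$ is the spatial H\"older seminorm. When $N\ge3$ and the observation set misses a slab, we construct real scalar solutions showing that this exponent is optimal for every $\alpha$ among estimates uniform in $a$, $b$ and the time. In particular, the optimal power of $\|\nabla b\|_\infty$ is $4/5$.
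\end{abstract}

\tableofcontents

\section{Introduction}
A quantitative uniqueness estimate bounds a solution in terms of its size on an observation set. Applications to control and to nonlinear equations require knowing how the constant grows with the coefficients. For the heat equation with a bounded potential $a$, the observability constant is at most $\exp C(1+T^{-1}+T\|a\|_\infty+\|a\|_\infty^{2/3})$, see \cite{FZ}. Starting from Meshkov's example \cite{Me}, Duyckaerts, Zhang and Zuazua \cite{DZZ} showed that the power $2/3$ is optimal for systems in even dimensions.

More recent deterministic work shows that regularity of the potential changes the answer. In \cite{ZZ}, the term $\|a\|_\infty^{2/3}$ is replaced by $\|\nabla a\|_\infty^{1/2}+\|\partial_ta\|_\infty^{1/3}$. In \cite{BG}, the order of vanishing is estimated for H\"older potentials. For bounded potentials on the whole space, sharp decay rates are found in \cite{KX}, and observability from thick sets is proved in \cite{WZ}.

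For the stochastic equation there is a second coefficient $b$, which multiplies the noise. In bounded domains, unique continuation was proved in \cite{Zh}, observability in \cite{TZ}, and an interpolation inequality at one time in \cite{LY}. In \cite{Li}, the gradient of the diffusion term was removed from the Carleman estimate of \cite{TZ}. On the whole space, Liu, Yang, Zeng and Zhang \cite[Theorem 2.1]{LYZZ} proved the interpolation inequality at one time with the constant
\begin{equation}\label{old}
\exp C\Big(1+T^{-1}+T+T\big(\|a\|_\infty+\|b\|_{W^{1,\infty}}^2\big)+\|a\|_\infty^{2/3}+\|b\|^2_{W^{1,\infty}}\Big).
\end{equation}
A term of order $T\|b\|_\infty^2$ is to be expected, since a constant $b$ multiplies second moments by $e^{b^2T}$. The last term in \eqref{old} has no such explanation, and we know of no earlier lower bound for it.

This paper identifies what should stand in its place. If $b$ is $\alpha$-H\"older in space, the last term can be replaced by $[b]_\alpha^{4/(3+2\alpha)}$, and only the supremum of $b$ is needed elsewhere. Our main result is an example showing that no smaller order of growth is possible when $N\ge3$ and the observation set misses a slab. It follows that the last term of \eqref{old} can simply be deleted. Moreover, for such $N$ and such sets, deleting it is still possible with $C^\alpha$ in place of $W^{1,\infty}$ exactly when $\alpha\ge1/2$.

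Like Meshkov's construction, the example repeatedly hands the solution from one wave to the next. The new difficulty is that a slowly varying real noise multiplies the solution by a positive martingale, so it cannot amplify it surely at any prescribed point. We use Eldan's stochastic localization \cite{El} to raise the amplitude to order $\delta^{-2}$ on a \emph{random} disc of radius $\delta$. Emitting a cylindrical wave of unit size from that disc creates an error of order only $\delta^{-3/2}$. Hence a small potential can emit a large wave, which then renews the solution everywhere. For the upper bound we work with first moments and remove the local mean of $b$ by a separate Girsanov transform in each small cube. We combine this with the Hermite operator and convex weights, as in \cite{Es,KT}, and with the comparison of three times used in \cite{Ph}.

Section 2 states the results, and Section 3 collects four lemmas. The example is constructed in Section 4. Sections 5 and 6 prove the upper bound and its optimality. Section 7 describes the cases that remain open.

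\section{Problem formulation and main results}
Let $W$ be a one-dimensional Brownian motion on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ satisfying the usual conditions. Consider
\begin{equation}\label{eq}
\dd\varphi-\Delta\varphi\,\dd t=a\varphi\,\dd t+b\varphi\,\dd W\quad\text{in }\R^N\times(0,T),\qquad\varphi(0)=\varphi_0 .
\end{equation}
The coefficients $a,b$ are always \emph{real}, bounded and progressively measurable. For $\varphi_0\in L^2_{\mathcal F_0}(\Omega;L^2(\R^N))$ there is a unique adapted solution in $L^2(\Omega;C([0,T];L^2))\cap L^2(\Omega\times(0,T);H^1)$.

We write $\|\cdot\|$ and $\|\cdot\|_\omega$ for the norms of $L^2(\R^N)$ and $L^2(\omega)$. Unlike in \cite{LYZZ}, $\|\cdot\|_\infty$ always denotes the essential supremum in all variables. For $0\le\alpha\le1$, let $[b]_\alpha$ be the essential supremum of $|b(x,t)-b(x',t)|/|x-x'|^\alpha$, and let $\|b\|_{C^\alpha}=\|b\|_\infty+[b]_\alpha$. Thus $[b]_1=\|\nabla b\|_\infty$, while $[b]_0\le2\|b\|_\infty$ requires no continuity. Put
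\[
\mathcal K=1+T^{-1}+T+T(\|a\|_\infty+\|b\|_\infty^2)+\|a\|_\infty^{2/3}.
\]
We use two conditions on a measurable set $\omega\subset\R^N$.
\begin{itemize}
\item[(E)] For some $0<r<R$, the space $\R^N$ is tiled by cubes $x_i+[-R,R]^N$, and $B_r(x_i)\subset\omega$ for every $i$.
\item[(S)] The set $\omega$ is disjoint from the open slab between two distinct parallel hyperplanes.
\end{itemize}
The sets of \cite{LYZZ} satisfy (E). A union of balls of a fixed radius less than $R$, centered at the points of $2R\Z^N$, satisfies both conditions.

\begin{theorem}\label{low}
Let $N\ge3$, assume {\rm(S)}, and let $0<\varepsilon<1$. There is $C_\varepsilon>0$ such that, for arbitrarily large $\tau$ and $T=(\varepsilon\tau)^{-1}$, there are a real deterministic $\varphi_0$ and coefficients with
\begin{equation}\label{coef}
\|a\|_\infty\le(\varepsilon\tau)^{3/2},\qquad\|b\|_\infty\le C_\varepsilon\tau^{3/4},\qquad\|\nabla b\|_\infty\le C_\varepsilon\tau^{5/4},
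\end{equation}
for which the solution of \eqref{eq} satisfies, almost surely,
\begin{equation}\label{sizes}
\|\varphi_0\|\le1,\qquad\|\varphi(T)\|\ge e^{-2\varepsilon\tau},\qquad\sup_{0\le t\le T}\|\varphi(t)\|_\omega\le e^{-\tau/2}.
\end{equation}
\end{theorem}

The matching upper bound holds in every dimension.

\begin{theorem}\label{up}
Let $N\ge1$ and assume {\rm(E)}. There are $C>0$ and $\theta\in(0,1)$, depending only on $N,r,R$, such that for all $T>0$ and $\alpha\in[0,1]$, with
\[
\mathcal M=\mathcal K+[b]_\alpha^{4/(3+2\alpha)},
\]
every solution of \eqref{eq} with $[b]_\alpha<\infty$ satisfies
\begin{align}
\E\|\varphi(T)\|^2&\le e^{C\mathcal M}\big(\E\|\varphi_0\|^2\big)^\theta\big(\E\|\varphi(T)\|_\omega^2\big)^{1-\theta},\label{int}\\
\E\|\varphi(T)\|^2&\le e^{C\mathcal M}\,\E\int_0^T\|\varphi(t)\|_\omega^2\,\dd t.\label{obs}
\end{align}
\end{theorem}

Call an expression $\mathcal M(T,a,b)$ \emph{admissible} for \eqref{int} or \eqref{obs} if that inequality holds with some $C$ and $\theta\in(0,1)$ independent of $T,a,b,\varphi_0$.

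\begin{corollary}\label{cor}
Let $N\ge3$ and $0\le\alpha\le1$, and assume {\rm(E)} and {\rm(S)}. The following hold for each of \eqref{int} and \eqref{obs}.
\begin{itemize}
\item[(i)] For $p\ge0$, the expression $\mathcal K+[b]_\alpha^p$ is admissible if and only if $p\ge4/(3+2\alpha)$. Moreover, $\mathcal K+g(\|b\|_{C^\alpha})$ is not admissible for any nondecreasing $g$ with $g(B)=o(B^{4/(3+2\alpha)})$ as $B\to\infty$.
\item[(ii)] The expression $1+T^{-1}+T+T(\|a\|_\infty+\|b\|_{C^\alpha}^2)+\|a\|_\infty^{2/3}$ is admissible if and only if $\alpha\ge1/2$.
\end{itemize}
\end{corollary}

\begin{remark}
The optimal power is $4/5$ in the Lipschitz class of \cite{LYZZ}, and $4/3$ for bounded measurable $b$. The potential in Theorem \ref{low} is large, but its own contribution $\|a\|_\infty^{2/3}$ is an arbitrarily small fraction of $\tau$. We do not track the dependence of the constants on $r$.
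\end{remark}

\section{Preliminary lemmas}
The first two lemmas follow from standard arguments and are proved in the Appendix.

\begin{lemma}\label{energy}
Let $\Phi:\R^N\to\R$ be $L$-Lipschitz and bounded above. For $p\in\{1,2,4\}$ and $t_1\le t_2$, solutions of \eqref{eq} satisfy
\[
\E\|e^\Phi\varphi(t_2)\|^p\le e^{p(L^2+\|a\|_\infty+2\|b\|_\infty^2)(t_2-t_1)}\,\E\|e^\Phi\varphi(t_1)\|^p.
\]
\end{lemma}

Divide each cube $i+[0,1)^N$, $i\in\Z^N$, into $m^N$ equal subcubes. An \emph{$m$-net} is a union of such subcubes, one from each unit cube.

\begin{lemma}\label{control}
Let $L>0$ and $m\in\mathbb N$. There are $K,K',\mu_0>0$, depending only on $N,L,m$, with the following property. On $\R^N\times[0,1/m]$, let $w>0$ be such that $\log w$ is $L$-Lipschitz, and let
\[
\mathcal Ag=\Delta g+\operatorname{div}(Vg)+V_0g,\qquad|V|+|V_0|\le\mu_0 .
\]
Let $\mathcal G$ be an $m$-net, $\mu>0$, $|g_0|\le K\mu w(\cdot,0)$ and $|F|\le\mu w$. Then there is $f$, vanishing for $x\notin\mathcal G$, such that the solution of $\partial_tg=\mathcal Ag+F+f$, $g(0)=g_0$, satisfies
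\[
|f|+|g|\le K'\mu w,\qquad|g(\cdot,1/m)|\le K\mu w(\cdot,1/m).
\]
The function $f$ depends only on $\mu,g_0,w(\cdot,0),\mathcal G$, and it does so measurably.
\end{lemma}

The next lemma is stochastic localization \cite{El} on a finite set. What matters for us is that its conclusion holds almost surely.

\begin{lemma}\label{loc}
For $n\in\mathbb N$ there are positive continuous adapted processes $q_1,\dots,q_n$ on $[0,1]$, with sum $1$ and $q_\iota(0)=1/n$, such that
\[
\dd q_\iota=(\iota-\bar\iota)q_\iota\,\dd W,\quad\text{where }\bar\iota=\sum_\iota\iota q_\iota,\qquad\text{and}\qquad\max_\iota q_\iota(1)\ge\tfrac14\quad\text{a.s.}
\]
\end{lemma}
\begin{proof}
Let $q_\iota$ be proportional to $\exp(\iota Y-\iota^2s/2)$, where $\dd Y=\bar\iota\,\dd s+\dd W$ and $Y(0)=0$. This equation has a strong solution because $\bar\iota$ is a bounded Lipschitz function of $(Y,s)$. It\^o's formula gives $\dd q_\iota=(\iota-\bar\iota)q_\iota(\dd Y-\bar\iota\,\dd s)$. At $s=1$, the second differences of $\iota\mapsto\log q_\iota$ equal $-1$. If $\iota_*$ is a maximizer, it follows that $q_{\iota_*\pm l}\le e^{-l(l-1)/2}q_{\iota_*}$. Finally, $1+2\sum_{l\ge1}e^{-l(l-1)/2}<4$.
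\end{proof}

The last lemma concerns $\mathcal L=-\Delta+|y|^2/16$. Fix $\chi\in C_c^\infty((-1,1)^N)$ with $\chi\ge0$ and $\sum_{j\in\Z^N}\chi(\cdot-j)=1$. For $D\ge1$, put $\chi_j(y)=\chi(y/D-j)$ and $Q_j=D(j+(-1,1)^N)$.

\begin{lemma}\label{three}
There are $c_1\in(0,1)$ and $C_1>1$, depending only on $N$, with the following property. Let $v$ be an energy solution of
\begin{equation}\label{herm}
\dd v=(-\mathcal Lv+\tilde av)\,\dd s+\tilde bv\,\dd W\quad\text{on }[s_-,s_+],
\end{equation}
with $\sum_j\E\int\|v\|_{H^1(Q_j)}\dd s<\infty$. Suppose that $|\tilde a|\le A$, and that $\tilde b$ is real, bounded, and has spatial oscillation at most $\beta$ on each $Q_j$. Put $H(s)=\sum_j\E\|\chi_jv(s)\|$. If $\kappa\ge0$ and
\begin{equation}\label{short}
(s_+-s_-)\big(1+A+\beta^2+\sqrt\kappa/D\big)\le c_1,
\end{equation}
then, for $s_-\le s\le s_+$,
\[
e^{\kappa s}H(s)\le C_1\big(e^{\kappa s_-}H(s_-)+e^{\kappa s_+}H(s_+)\big).
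\]
\end{lemma}
\begin{proof}
We may take the interval to be $[0,d]$, and $H(0),H(d)$ to be finite. Let $b_j(s)$ be the mean of $\tilde b$ on $Q_j$, and set
\[
\mathcal E_j(s)=\exp\Big(\int_0^sb_j\,\dd W-\frac12\int_0^sb_j^2\,\dd s'\Big),\qquad u_j=\frac{e^{\kappa s}\chi_jv}{\mathcal E_j}.
\]
Write $\E_j$ for expectation under $\mathcal E_j(d)\,\dd\mathbb P$. Under this measure $W_j=W-\int b_j\,\dd s$ is a Brownian motion, and
\begin{equation}\label{cancel}
\E_j[X/\mathcal E_j(s)]=\E X\quad\text{for every $\mathcal F_s$-measurable }X\ge0 .
\end{equation}
By It\^o's formula, $\dd u_j=((\kappa-\mathcal L)u_j+f_j)\,\dd s+g_j\,\dd W_j$, where
\[
f_j=\tilde au_j-\frac{e^{\kappa s}}{\mathcal E_j}(2\nabla\chi_j\cdot\nabla v+v\Delta\chi_j),\qquad g_j=(\tilde b-b_j)u_j,\qquad\|g_j\|\le\beta\|u_j\|.
\]
Let $u^+$ and $u^-$ be the spectral projections of $u$ to $\mathcal L>\kappa$ and $\mathcal L\le\kappa$. Put
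\[
q(u)=\big\||\mathcal L-\kappa|^{1/2}u\big\|^2,\qquad Y_j^2=\sup_{[0,d]}\|u_j\|^2+\int_0^dq(u_j)\,\dd s .
\]
We have $\E_jY_j<\infty$, since $\sup\mathcal E_j^{\pm1}$ has all moments. Moreover,
\[
\dd\|u_j^\pm\|^2=\big(\mp2q(u_j^\pm)+2\langle u_j^\pm,f_j\rangle+\|g_j^\pm\|^2\big)\dd s+\dd M_\pm,\qquad\dd M_\pm=2\langle u_j^\pm,g_j\rangle\,\dd W_j .
\]
Integrating the $+$ identity over $[0,s]$ and the $-$ identity over $[s,d]$, we obtain pathwise
\[
Y_j^2\le C\Big(\|u_j(0)\|^2+\|u_j(d)\|^2+Y_j\int_0^d\|f_j\|\,\dd s+\beta^2d\,Y_j^2+\sum_\pm\sup|M_\pm|\Big).
\]
The Burkholder--Davis--Gundy inequality gives $\E_j\sup|M_\pm|^{1/2}\le C(\beta^2d)^{1/4}\E_jY_j$. Apply Young's inequality and take square roots and expectations. For small $c_1$ this yields
\begin{equation}\label{Yj}
\E_jY_j\le C\,\E_j\Big(\|u_j(0)\|+\|u_j(d)\|+\int_0^d\|f_j\|\,\dd s\Big).
\end{equation}
By \eqref{cancel} and the hypotheses, $Y:=\sum_j\E_jY_j$ is finite.

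Now write $v=\sum_i\chi_iv$ in the cutoff terms of $f_j$. At most $3^N$ indices $i$ contribute. Use \eqref{cancel} first for $j$ and then for $i$, together with $\|\nabla u\|^2\le\kappa\|u\|^2+q(u)$. This gives
\begin{align*}
\sum_j\E_j\int_0^d\|f_j\|\,\dd s&\le C\sum_i\E_i\int_0^d\big((A+1)\|u_i\|+D^{-1}\|\nabla u_i\|\big)\dd s\\
&\le C\big(d(A+1+\sqrt\kappa/D)+\sqrt d\big)Y .
\end{align*}
For small $c_1$, this term is absorbed when \eqref{Yj} is summed over $j$. Since $\sum_j\E_j\|u_j(s)\|=e^{\kappa s}H(s)$, the lemma follows.
\end{proof}

\section{Proof of Theorem \ref{low}}
After a rigid motion, $\omega\subset\{|x_1|\ge d_0\}$ for some $d_0>0$. Fix $\phi\in C^\infty(\R;[0,1])$ that vanishes near $0$ and equals $1$ outside $(-d_0,d_0)$. Let $h=\tau^{-1/2}$ with $1/h\in\mathbb N$.

Until the last step we use the variables $\tau x$ and $\tau^2t$ and the Brownian motion $\tau W(\cdot/\tau^2)$, and we call them $x,t,W$ again. In these variables the final time is $1/(\varepsilon h^2)$, and \eqref{coef} becomes
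\begin{equation}\label{coef2}
|a|\le\varepsilon^{3/2}h,\qquad|b|\le C_\varepsilon h^{1/2},\qquad|\nabla b|\le C_\varepsilon h^{3/2}.
\end{equation}
We also use the slow variables $z=h(x_2,x_3)$ and $s=ht$.

Put $R_0=4^8$, fix an integer $S\ge1+2R_0/\varepsilon$, and set $\ell=2S+1$ and $s_j=j\ell+1+S$. The $j$th \emph{period} $j\ell\le s\le(j+1)\ell$ consists of the \emph{noise interval} $[j\ell,j\ell+1]$ and the \emph{radiation interval} $[s_j-S,s_j+S]$. For an integer $M$ to be chosen, put
\[
\Lambda=4^M,\qquad n=\Lambda^{16},\qquad\delta=\Lambda^{-8}/200 .
\]
In this section $C$, $c$ and $O(\cdot)$ depend only on $N,\varepsilon,\phi$. A subscript $\Lambda$ allows dependence on $\Lambda$ as well. All constants are deterministic and independent of $j$ and $h$, and $h$ is always small in terms of $\Lambda$.

\medskip
\noindent\textbf{Step 1. The carrier waves.}
Write $\langle x\rangle=(1+|x|^2)^{1/2}$. We aim for a solution whose size is roughly
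\[
G(x,t)=\exp\big(-h^{-2}\phi(h^2x_1)-\varepsilon^2t-\langle h^2x\rangle\big).
\]
For $0\le k\le\varepsilon/2$ and $t_j=j\ell/h$, define
\begin{gather*}
p_k=-\phi'+i\sqrt{\phi'^2+\varepsilon^2-k^2},\qquad
\Theta_k(\xi,\vartheta)=\int_0^\xi p_k+\vartheta p_k(\xi)^2+2\vartheta^2p_k(\xi)^2p_k'(\xi),\\
U_{k,j}=\exp\Big(h^{-2}\Theta_k\big(h^2x_1,h^2(t-t_j)\big)-k^2(t-t_j)-\varepsilon^2t_j-\langle h^2x\rangle\Big).
\end{gather*}
We have $\operatorname{Re}p_k^2=k^2-\varepsilon^2$ and $\partial_\vartheta\Theta_k-(\partial_\xi\Theta_k)^2=O(\vartheta^2)$. The first identity gives $|U_{k,j}|/G=\exp(2(s-j\ell)^2\operatorname{Re}(p_k^2p_k'))$. We use $U=U_{k,j}$ only for $|s-j\ell|\le16\ell$, where $\vartheta=O(h)$. There,
\begin{equation}\label{U}
\begin{gathered}
cG\le|U|\le CG,\qquad(\partial_t-\Delta+k^2)U=O(h^2)U,\qquad\partial_tU=O(1)U,\\
\partial_1U=\big(p_k(h^2x_1)+O(h)\big)U,\qquad\partial_iU=O(h^2)U\quad(i\ge2).
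\end{gathered}
\end{equation}
Let $Z(z,s)$ be smooth, and let $\Sigma(z)$ be real and smooth with $|\nabla\Sigma|=1$ near the support of $Z$. Then \eqref{U} gives
\begin{equation}\label{wkb}
(\partial_t-\Delta)\big(Ue^{ik\Sigma/h}Z\big)=Ue^{ik\Sigma/h}\Big(h\,\mathcal RZ+h^2\,O\big(|Z|+|\nabla_zZ|+|\Delta_zZ|\big)\Big),
\end{equation}
where
\[
\mathcal RZ=\partial_sZ-2ik\nabla\Sigma\cdot\nabla_zZ-ik(\Delta\Sigma)Z .
\]

\medskip
\noindent\textbf{Step 2. The noise.}
Choose $\pi_0,\dots,\pi_{16}\in C^\infty(\R/\Z;[0,1])$ with disjoint supports, each equal to $1$ on an arc of length $1/20$. Read the index of $\pi_j$ modulo $17$. The strip $\{\pi_j(z_2)=1\}$ in $\R^2/\Z^2$ contains a square of side $1/20$, which we divide into $n$ squares of side $10\delta$. Let $\chi_{j,\iota}\in C^\infty(\R^2/\Z^2;[0,1])$ equal $1$ within distance $2\delta$ of the center of the $\iota$th square, and vanish beyond distance $3\delta$. We take all these functions to be translates of one another.

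On the $j$th noise interval, run the processes $q_{j,\iota}(s)$ of Lemma \ref{loc}, driven by the increments of $h^{1/2}W(s/h)$. Keep them constant before and after that interval. Set
\[
\rho_j(z,s)=1+\frac12\sum_{\iota=1}^n\big(nq_{j,\iota}(s)-1\big)\chi_{j,\iota}(z).
\]
Then $1/2\le\rho_j\le n$, and $\rho_j=1$ for $s\le j\ell$. Define
\[
b=\frac{h^{1/2}n}{2\rho_j}\sum_\iota(\iota-\bar\iota)q_{j,\iota}\chi_{j,\iota}\quad\text{on the $j$th noise interval},
\]
and $b=0$ on the radiation intervals. On the $j$th noise interval, $\dd\rho_j=b\rho_j\,\dd W$. The bounds for $b$ in \eqref{coef2} hold with a constant $C_\Lambda$.

Let $\zeta_j\in[0,1)^2$ be the center belonging to the first index that maximizes $q_{j,\iota}(j\ell+1)$. Put $\varrho_{j,\nu}=|z-\zeta_j-\nu|$ for $\nu\in\Z^2$. By Lemma \ref{loc}, almost surely
\begin{equation}\label{spike}
\rho_j\ge\Lambda^{16}/8\quad\text{if }s\ge j\ell+1\text{ and }\varrho_{j,\nu}\le2\delta\text{ for some }\nu .
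\end{equation}

\medskip
\noindent\textbf{Step 3. An approximate solution.}
Fix pairwise distinct numbers in $[\varepsilon/4,\varepsilon/2]$: one number $k_j'$ for each parity of $j$, and one number $k_\nu$ for each class of $\nu\in\Z^2$ modulo $3R_0\Z^2$. These numbers and $0$ are called \emph{labels}. They do not depend on $\Lambda$. Fix a smooth nondecreasing $\eta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

For each generation $j\ge0$ we define three kinds of amplitudes. The \emph{plane} amplitude has label $k_j'$ and phase $\Sigma=z_1$:
\[
Z_j^{\rm pl}=\Lambda^j\big(1-\pi_j(z_2)\big)\big[\eta(s-s_{j-1})-\eta(s-s_j)\big].
\]
The \emph{stored} amplitude has label $0$, so its phase plays no role:
\[
Z_j^{\rm st}=\Lambda^j\pi_j(z_2)\rho_j(z,s)\big[\eta(s-s_{j-1})-\eta(s-s_{j+15})\big].
\]
The \emph{cylindrical} amplitudes have labels $k_\nu$ and phases $\Sigma=\varrho=\varrho_{j,\nu}$:
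\[
Z_{j,\nu}^{\rm cy}=\frac{\Lambda^{j+3}\,\eta(\varrho/\delta-1)\,\eta(R_0+1-\varrho)\,\eta(S-|s-s_j|)}{\varrho^{1/2}\big(1+\varrho+2ik_\nu(s-s_j)\big)^M}.
\]
Summing over all amplitudes, each with its own generation, label and phase, put
\[
\Psi=\operatorname{Re}\sum U_{k,j}\,e^{ik\Sigma/h}Z,\qquad E=\sum|Z|,\qquad w=GE .
\]
These functions are adapted, because $Z_{j,\nu}^{\rm cy}$ vanishes until $\zeta_j$ is known. They are deterministic at $t=0$. Different amplitudes with the same label have disjoint supports. Hence at most $C$ amplitudes are nonzero at any point.

On the $j$th period we have
\begin{equation}\label{E}
\begin{gathered}
\Lambda^j/2\le E\le C_\Lambda\Lambda^j,\qquad\quad E\ge\Lambda^{j+2}/2\ \text{ if }|s-s_j|\le1,\\
E\ge\Lambda^{j+16}/8\ \text{ on the set in \eqref{spike}.}
\end{gathered}
\end{equation}
Indeed, the plane and stored amplitudes of generations $j$ and $j+1$ add up to at least $\Lambda^j(1-\eta)/2+\Lambda^{j+1}\eta$, where $\eta=\eta(s-s_j)$. For the second bound, choose $\nu$ with $1/2\le\varrho_{j,\nu}\le2$, and note that $|1+\varrho+2ik_\nu(s-s_j)|\le4$. The third bound follows from \eqref{spike}.

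Put $\rho=\rho_j$ on the $j$th noise interval and $\rho=1$ on each radiation interval. On each interval separately, set
\[
\Psi^0=\Psi/\rho,\qquad w^0=w/\rho,\qquad\mathcal Ag=\rho^{-1}\Delta(\rho g).
\]
During the $j$th noise interval only $Z_j^{\rm st}$ changes, and all other amplitudes vanish on the supports of the $\chi_{j,\iota}$. So $\Psi^0$ and $w^0$ are obtained there by freezing all amplitudes at $s=j\ell$.

On either kind of interval, therefore, $\Psi^0$ and $w^0$ are known at the start of the interval. Their amplitudes are smooth, with derivatives in $(z,s)$ up to order two of size $O_\Lambda(\Lambda^j)$. By \eqref{U} and \eqref{E},
\begin{equation}\label{lip}
\log w^0\text{ is $L$-Lipschitz with }L=\|\phi'\|_\infty+2,\qquad|\Psi^0|+|\nabla_{x,t}\Psi^0|\le Cw^0 .
\end{equation}
Also, $\mathcal A$ has the form in Lemma \ref{control}, with $V=2\nabla\log\rho$, $V_0=\Delta\rho/\rho-\operatorname{div}V$ and $|V|+|V_0|\le C_\Lambda h$.

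\medskip
\noindent\textbf{Step 4. The error.}
We claim that, with $C_0$ independent of $\Lambda$,
\begin{equation}\label{err}
|(\partial_t-\mathcal A)\Psi^0|\le\mu w^0,\qquad\mu:=C_0h/\Lambda .
\end{equation}
On a noise interval, every frozen amplitude satisfies $\mathcal RZ=0$. On the support of $\nabla\rho$ we have $\Psi^0=\Lambda^j\operatorname{Re}U_{0,j}$, and $\rho$ does not depend on $x_1$. Thus \eqref{U} and \eqref{wkb} give $(\partial_t-\mathcal A)\Psi^0=O_\Lambda(h^2)w^0$, which suffices.

On the $j$th radiation interval $\mathcal A=\Delta$. By \eqref{wkb}, it is enough to show that $|\mathcal RZ|\le CE/\Lambda$ for every amplitude.

For plane and stored amplitudes, $\mathcal RZ=\partial_sZ$. This vanishes unless $|s-s_j|\le1$, and it is at most $C\Lambda^{j+1}$. In particular, the stored amplitude being switched off has size at most $\Lambda^{j-15}n=\Lambda^{j+1}$. The second bound in \eqref{E} gives the claim.

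For cylindrical amplitudes, $\mathcal R=\partial_s-2ik(\partial_\varrho+\frac1{2\varrho})$. This operator annihilates $\varrho^{-1/2}(1+\varrho+2ik(s-s_j))^{-M}$, so only derivatives of the cutoffs remain. The inner cutoff contributes at most
\[
C\Lambda^{j+3}\delta^{-3/2}\le C\Lambda^{j+15}
\]
on $\{\varrho\le2\delta\}$, where the third bound in \eqref{E} applies. Where one of the other two cutoffs varies, $|1+\varrho+2ik(s-s_j)|\ge R_0$. These cutoffs contribute at most
\[
C\Lambda^{j+3}\delta^{-1/2}R_0^{-M}\le C\Lambda^{j+3+4-8}=C\Lambda^{j-1},
\]
and the first bound in \eqref{E} applies. This proves \eqref{err}.

\medskip
\noindent\textbf{Step 5. A net on which $\Psi^0$ is not small.}
Fix a time $t^0$ and a point $x^0\in\Z^N$. By \eqref{U}, for $x\in x^0+[0,1]^N$,
\begin{equation}\label{poly}
\frac{\Psi^0(x,t^0)}{w^0(x^0,t^0)}=\operatorname{Re}\sum_k\gamma_ke^{P_k\cdot(x-x^0)}+O_\Lambda(h),\qquad c\le\sum_k|\gamma_k|\le C .
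\end{equation}
Here $k$ runs through the labels, and $P_k=(p_k(h^2x_1^0),ike_k,0)\in\mathbb C^N$ for some unit vectors $e_k\in\R^2$.

The numbers $\operatorname{Im}p_k$ are positive and distinct. Hence the exponentials with exponents $P_k$ and $\overline{P_k}$ are linearly independent, and the real part in \eqref{poly} does not vanish identically on the cube. The parameters $\gamma_k$, $e_k$ and $\phi'(h^2x_1^0)$ range over a compact set independent of $\Lambda$ and $h$. So the maximum modulus of this real part on the cube is at least a constant $c>0$.

In view of \eqref{lip}, there are $c_0>0$ and $m\in\mathbb N$, independent of $\Lambda$, with the following property. Divide the noise and radiation intervals into slots $[t^0,t^0+1/m]$. For each slot there is an $m$-net $\mathcal G$ such that
\begin{equation}\label{net}
|\Psi^0|\ge c_0w^0\quad\text{on }\mathcal G\times[t^0,t^0+1/m].
\end{equation}
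Taking the first suitable subcube in each unit cube makes $\mathcal G$ measurable at time $t^0$.

\medskip
\noindent\textbf{Step 6. The exact solution.}
Take $K,K',\mu_0$ from Lemma \ref{control} for these $L$ and $m$. They are independent of $\Lambda$. Now fix $\Lambda$ so large that $2K'C_0/(c_0\Lambda)\le\varepsilon^{3/2}$, and then take $h$ small.

Starting from $\varphi_0=\Psi(\cdot,0)$, we construct $\varphi$ slot by slot so that
\begin{equation}\label{ind}
|\varphi-\Psi|\le K\mu w\quad\text{at the endpoints of all slots.}
\end{equation}
Assume this at $t^0$. Apply Lemma \ref{control} with the weight $w^0$, the net from \eqref{net}, and
\[
g_0=\big((\varphi-\Psi)/\rho\big)(\cdot,t^0),\qquad F=-(\partial_t-\mathcal A)\Psi^0 .
\]
The resulting $f$ is known at time $t^0$, so $g$ is adapted. The function $\psi=\Psi^0+g$ solves $\partial_t\psi=\mathcal A\psi+f$. It satisfies $|\psi|\le Cw^0$ everywhere and $|\psi|\ge c_0w^0/2$ on $\mathcal G$. Set $a=f/\psi$ on $\mathcal G$ and $a=0$ elsewhere. Then
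\[
f=a\psi,\qquad|a|\le2K'\mu/c_0\le\varepsilon^{3/2}h .
\]
Put $\varphi=\rho\psi$. Since $\dd\rho=b\rho\,\dd W$ and $\psi$ has no martingale part,
\[
\dd\varphi=(\Delta\varphi+a\varphi)\,\dd t+b\varphi\,\dd W .
\]
The last estimate of Lemma \ref{control}, multiplied by $\rho$, gives \eqref{ind} at the end of the slot. This completes the induction and proves \eqref{coef2}. On bounded time intervals $w$ is dominated by a deterministic function in $L^2(\R^N)$, so $\varphi$ is the energy solution.

\medskip
\noindent\textbf{Step 7. End of the proof.}
There are $O(1/h)$ periods before the final time. Hence $1/2\le E\le e^{C_\Lambda\sqrt\tau}$. In the original variables,
\[
G=\exp\big(-\tau\phi(x_1)-\varepsilon^2\tau^2t-\langle x\rangle\big).
\]
From $|\varphi|\le CGE$ we get $\|\varphi(t)\|_\omega\le Ce^{-\tau+C_\Lambda\sqrt\tau}$ for all $t\le T$. We also get $\|\varphi_0\|\le C$, since $E=1$ at $t=0$. At $T=(\varepsilon\tau)^{-1}$, we have $|\varphi|\ge c_0G/4$ on a cube of side $1/(m\tau)$ within distance $\sqrt N/\tau$ of the origin. Therefore $\|\varphi(T)\|\ge c\tau^{-N/2}e^{-\varepsilon\tau}$. Dividing $\varphi$ by a constant, we obtain \eqref{sizes} for large $\tau$. \qed

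\section{Proof of Theorem \ref{up}}
In this section constants depend only on $N,r,R$. Put $R_1=\sqrt NR$ and
\[
X=\|\varphi(T)\|_{B_{R_1}(0)},\qquad J=\|\varphi(T)\|_{B_r(0)},\qquad I=\|e^{-|x|}\varphi_0\| .
\]
By Lemma \ref{energy}, $\mathcal I:=\sup_{t\le T}\E\|e^{-|x|}\varphi(t)\|\le e^{C\mathcal M}\E I$.

\medskip
\noindent\textbf{Step 1. Self-similar variables.}
Put $c_2=r^2/32$ and $C_2=1+(R_1+2)^2/8$. Fix $l>1$ with $c_2\sqrt l/2\ge C_2+1$. Let $0<4l\lambda\le\min\{1,T\}$. For $\sigma=T-t+\lambda\in[\lambda,4l\lambda]$, set
\[
s=-\log\sigma,\qquad v(y,s)=\sigma^{N/4}e^{-|y|^2/8}\varphi(\sqrt\sigma\,y,t).
\]
Then $v$ solves \eqref{herm} with $\tilde a=\sigma a$, $\tilde b=\sqrt\sigma\,b$ and the Brownian motion $\int\sigma^{-1/2}\dd W$. The Gaussian factor gives the summability required in Lemma \ref{three}.

Choose $D_0\ge1$ with $C_1e^{-D_0^2/8}\le1/8$, and put $D=4D_0/c_1$. In Lemma \ref{three} we can take
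\begin{equation}\label{Abeta}
A=C\lambda\|a\|_\infty,\qquad\beta^2=C\lambda^{1+\alpha}[b]_\alpha^2 .
\end{equation}
Since $\|v\|\le\sum_j\|\chi_jv\|\le C\|e^{|y|^2/16}v\|$, we have
\begin{equation}\label{H}
\E\|e^{-|x|^2/(8\sigma)}\varphi(t)\|\le H(s)\le C\,\E\|e^{-|x|^2/(16\sigma)}\varphi(t)\|\le C\mathcal I .
\end{equation}
At $\sigma=\lambda$, splitting at $|x|=r$ improves the upper bound to
\begin{equation}\label{Hend}
H(-\log\lambda)\le C\big(\E J+e^{-c_2/\lambda}\mathcal I\big).
\end{equation}

\medskip
\noindent\textbf{Step 2. A maximum principle.}
Let $\gamma(s)=c_2(\lambda\sigma)^{-1/2}$, so that $\gamma'=\gamma/2$ and $\gamma''=\gamma/4$. Let $H_*$ be the supremum of $e^\gamma H$ on our $s$-interval, and let $H_\partial$ be the sum of its two endpoint values. We claim that, for a suitable $C_3$,
\begin{equation}\label{max}
H_*\le4C_1H_\partial\quad\text{whenever }\lambda^{-1}\ge C_3\mathcal M .
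\end{equation}
Choose $s_*$ with $e^{\gamma(s_*)}H(s_*)\ge H_*/2$, and put $\kappa=\gamma'(s_*)\ge c_2/(4\sqrt l\lambda)$. Let $[s_-,s_+]$ be the part of the interval within distance $D_0\kappa^{-1/2}$ of $s_*$. By \eqref{Abeta}, the left side of \eqref{short} is at most
\[
\frac{c_1}2+C\big(\lambda^{1/2}+\lambda^{3/2}\|a\|_\infty+\lambda^{3/2+\alpha}[b]_\alpha^2\big).
\]
This is at most $c_1$ when $C_3$ is large. The exponent $4/(3+2\alpha)$ comes from the last term. For large $C_3$ we also have $4l\lambda\le\min\{1,T\}$ and $D_0\kappa^{-1/2}\le1$.

On $[s_-,s_+]$ we then have $\gamma''\ge\kappa/4$. Lemma \ref{three} and Taylor's formula give
\[
\frac{H_*}2\le C_1\sum_\pm e^{-\kappa(s_\pm-s_*)^2/8}\,e^{\gamma(s_\pm)}H(s_\pm).
\]
If $s_\pm$ is not an endpoint of the whole interval, its contribution is at most $H_*/8$. This proves \eqref{max}. Evaluating $e^\gamma H$ at $\sigma=l\lambda$ and using \eqref{H} and \eqref{Hend}, we obtain
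\begin{equation}\label{mid}
H(-\log(l\lambda))\le C\big(e^{c_2/\lambda}\E J+e^{-c_2/(2\sqrt l\lambda)}\mathcal I\big).
\end{equation}

\medskip
\noindent\textbf{Step 3. First moments.}
Let $L=1/(l\lambda)\ge1$ and $\Phi=-L(|x|-R_1)_+$. Treating $|x|\le R_1+2$ and $|x|>R_1+2$ separately, we find
\[
e^\Phi\le e^{(C_2-1)L}e^{-L|x|^2/8}+Ce^{-2L}e^{-|x|}.
\]
Apply Lemma \ref{energy} between the time at which $\sigma=l\lambda$ and the time $T$. This interval has length at most $1/L$. By \eqref{H}, \eqref{mid} and the choice of $l$,
\[
\E X\le e^{C\mathcal M}\big(e^{C_2L}H(-\log(l\lambda))+e^{-L}\mathcal I\big)\le e^{C\mathcal M}\big(e^{C/\lambda}\E J+e^{-1/(l\lambda)}\mathcal I\big).
\]
Since $\E X\le e^{R_1}\mathcal I$, the final bound also holds for $\lambda^{-1}<C_3\mathcal M$, after increasing $C$. If $\E J<\mathcal I$, we optimize in $\lambda>0$. Otherwise we use $\E X\le e^{R_1}\mathcal I$. For some $\vartheta=\vartheta(N,r,R)\in(0,1)$, both cases give
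\begin{equation}\label{first}
\E X\le e^{C\mathcal M}(\E I)^\vartheta(\E J)^{1-\vartheta}.
\end{equation}

\medskip
\noindent\textbf{Step 4. Proof of \eqref{int}.}
First multiply $\varphi$ by the indicator of the $\mathcal F_0$-event $\{I\ge1/k,\ \|\varphi_0\|\le k\}$. Then $I\varphi$ and $I^{-1/2}\varphi$, taken to be zero off this event, are solutions of \eqref{eq}. Apply \eqref{first} to the former and Lemma \ref{energy} with $p=4$ to the latter:
\[
\E(IX)\le e^{C\mathcal M}(\E I^2)^{\frac{1+\vartheta}2}(\E J^2)^{\frac{1-\vartheta}2},\qquad\E(X^4/I^2)\le e^{C\mathcal M}\E I^2 .
\]
By H\"older's inequality, $\E X^2\le(\E(IX))^{2/3}(\E(X^4/I^2))^{1/3}$. Letting $k\to\infty$ gives
\[
\E X^2\le e^{C\mathcal M}(\E I^2)^\theta(\E J^2)^{1-\theta},\qquad\theta=(2+\vartheta)/3 .
\]
The same estimate holds around each $x_i$. The balls $B_{R_1}(x_i)$ cover $\R^N$ up to a null set, the balls $B_r(x_i)\subset\omega$ are disjoint, and $\sum_ie^{-2|x-x_i|}\le C$. Summing over $i$ with H\"older's inequality proves \eqref{int}.

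\medskip
\noindent\textbf{Step 5. Proof of \eqref{obs}.}
We use the telescoping method, as in \cite{PW} and \cite[Section 5]{LYZZ}. Put $F(t)=\E\|\varphi(t)\|^2$, and let $[t-d,t]\subset[0,T]$. Apply \eqref{int} on $[t-d,t']$ for $t'\in[t-d/2,t]$, and Lemma \ref{energy} on $[t',t]$. Young's inequality and averaging in $t'$ yield
\[
F(t)\le e^{-1/d}F(t-d)+e^{C_4(\mathcal M+1/d)}\,\E\int_{t-d}^t\|\varphi\|_\omega^2\,\dd t' .
\]
Let $d_k=\frac T{C_4+1}\big(\frac{C_4}{C_4+1}\big)^k$, $t_0=T$ and $t_{k+1}=t_k-d_k$. Then $t_k\downarrow0$ and
\[
e^{-C_4/d_k}F(t_k)-e^{-C_4/d_{k+1}}F(t_{k+1})\le e^{C_4\mathcal M}\,\E\int_{t_{k+1}}^{t_k}\|\varphi\|_\omega^2\,\dd t' .
\]
Summing over $k\ge0$ proves \eqref{obs}. \qed

\section{Proof of Corollary \ref{cor}}
Sufficiency in (i) follows from Theorem \ref{up}. If $\alpha\ge1/2$, then
\[
[b]_\alpha^{4/(3+2\alpha)}\le1+[b]_\alpha\le1+T^{-1}+T[b]_\alpha^2,
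\]
which gives sufficiency in (ii).

For necessity, take the examples of Theorem \ref{low}. By \eqref{coef} and the bound $[b]_\alpha\le(2\|b\|_\infty)^{1-\alpha}\|\nabla b\|_\infty^\alpha$, for fixed $\varepsilon$ we have
\[
\mathcal K\le2\varepsilon\tau+O(\sqrt\tau),\qquad\|b\|_{C^\alpha}\le3C_\varepsilon\tau^{(3+2\alpha)/4},\qquad T\|b\|_{C^\alpha}^2=O(\tau^{1/2+\alpha}).
\]
Each expression claimed not to be admissible is therefore at most $2\varepsilon\tau+o(\tau)$. If it were admissible for \eqref{int} or \eqref{obs}, then \eqref{sizes} would give
\[
e^{-4\varepsilon\tau}\le e^{2C\varepsilon\tau+o(\tau)}\,e^{-(1-\theta)\tau}.
\]
This fails for large $\tau$ once $(4+2C)\varepsilon<1-\theta$. \qed

\section{Further comments}
\subsection{Dimension and geometry}
The example needs two directions transverse to $x_1$. A disc of radius $\delta$ stores a height of order $\delta^{-2}$, which exceeds the emission error $\delta^{-3/2}$. With one transverse direction, both quantities have order $\delta^{-1}$ and nothing is gained. We do not know whether the exponent in Theorem \ref{up} is optimal for $N\le2$, or for sets that meet every slab.

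\subsection{Other classes of coefficients}
Corollary \ref{cor} concerns estimates that, like \eqref{old}, hold for all bounded adapted $a$. It does not determine the best exponent when $a$ is deterministic or stays bounded as $b$ grows. The proof of Theorem \ref{up} uses that $b$ is real through \eqref{cancel}, so it does not cover complex or matrix-valued noise coefficients.

\section{Appendix}
\noindent\textbf{Proof of Lemma \ref{energy}.}
Let $Y=\|e^\Phi\varphi\|^2$. Note that $-2|\nabla\varphi|^2-4\varphi\nabla\Phi\cdot\nabla\varphi\le2L^2\varphi^2$. So It\^o's formula gives $\dd Y=Y_1\,\dd t+Y_2\,\dd W$ with
\[
Y_1\le(2L^2+2\|a\|_\infty+\|b\|_\infty^2)Y,\qquad|Y_2|\le2\|b\|_\infty Y .
\]
For $\gamma>0$, it follows that $e^{-p(L^2+\|a\|_\infty+2\|b\|_\infty^2)t}(Y+\gamma)^{p/2}$ is a nonnegative local supermartingale. Apply Fatou's lemma and let $\gamma\to0$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{control}.}
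Put $t_0=1/m$ and $Q=[0,1)^N$. Let $\mathcal C$ be the Banach space of continuous $u$ such that $e^{(L+1)|x|}u\to0$ at infinity, with the corresponding weighted supremum norm.

Fix a subcube $Q'$ of $Q$. The functions $\int_0^{t_0}e^{(t_0-t)\Delta}f(t)\,\dd t$, with $f$ bounded and vanishing outside $Q'$, are dense in $\mathcal C$. Indeed, a functional annihilating them is a measure $\mathfrak m$ with $\int e^{-(L+1)|x|}\dd|\mathfrak m|<\infty$, such that $e^{t\Delta}\mathfrak m=0$ on $Q'$ for $0<t<t_0$. By analyticity in $x$, $e^{t\Delta}\mathfrak m$ vanishes everywhere. Letting $t\to0$ gives $\mathfrak m=0$.

The set $\{e^{t_0\Delta}u:|u|\le\mathbf 1_Q\}$ is precompact in $\mathcal C$ by the Arzel\`a--Ascoli theorem. So for each $\gamma>0$ and each $Q'$ there is a finite list of bounded controls on $Q'$ with the following property. Every $u$ with $|u|\le\mathbf 1_Q$ is steered by one of them, under the heat equation, to a state bounded by $\gamma e^{-(L+1)|x|}$ at time $t_0$.

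Apply this, after translation, to each function
\[
\frac{g_0\mathbf 1_{i+Q}}{K\mu e^{L\sqrt N}w(i,0)},\qquad i\in\Z^N,
\]
using the subcube of $\mathcal G$ in $i+Q$. Choose the first suitable control in the list, which is a measurable choice. Undo the normalizations and add the controls to obtain $f$. Since $\sum_iw(i,0)e^{-(L+1)|x-i|}\le Cw(x,t_0)$, a small $\gamma=\gamma(N,L)$ gives
\[
|f|\le C_5K\mu w,\qquad\Big|e^{t_0\Delta}g_0+\int_0^{t_0}e^{(t_0-t)\Delta}f\,\dd t\Big|\le\frac K4\mu w(\cdot,t_0),
\]
with $C_5$ independent of $K$.

For $t\le1$, the operators $e^{t\Delta}$ and $e^{t\Delta}\operatorname{div}$ have norms at most $C$ and $Ct^{-1/2}$ in the supremum norm weighted by $1/w$. For small $\mu_0$, Duhamel's formula therefore defines $g$ by contraction. With $g_*=\sup|g|/w$, it gives
\[
g_*\le C_6\mu(K+1+C_5K)+C_6\mu_0g_*,\qquad\frac{|g(\cdot,t_0)|}{w(\cdot,t_0)}\le\frac K4\mu+C_6\mu+C_6\mu_0g_* .
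\]
Take $K=4C_6$, and then $\mu_0$ small enough. \qed

\end{document}
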